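# An Excess Risk Plateau for Markov Chain Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz convex losses, Wang, Lei, Ying and Zhou showed that SGD driven by a Markov chain on $n$ examples attains excess population risk of order $1/\sqrt n$ after $n^2$ iterations. With i.i.d. sampling, $n$ iterations are known to suffice. We show that the quadratic cost is necessary, even for symmetric chains, as soon as the mixing time $\tau$ tends to infinity, however slowly. More precisely, for $\tau\le n^{1/3}$ and $T\ge\tau$ iterations, the worst-case risk under the best constant stepsize and the best averaging weights is of order
$$\frac1{\sqrt n}+\sqrt{\frac\tau T}+\min\Big\{\sqrt{\frac{\tau}{n\log(e\tau)}},\ \frac1{T^{1/4}}\Big\}.$$
Thus the risk stops improving after about $n\log\tau$ iterations, and does not improve again until about $(n\log\tau/\tau)^2$ iterations. As a consequence, discarding all but every $\tau$-th sample can improve the risk by a polynomial factor.

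## 1 Introduction

Markov chain stochastic gradient descent (MC-SGD) selects its training examples along the trajectory of a Markov chain. It describes a model that travels through a network of data holders, or a data loader that reads randomly chosen files from beginning to end. Its optimization error is well understood: up to logarithms, $T$ iterations on a chain with mixing time $\tau$ are worth $T/\tau$ independent ones [3].

The population risk of MC-SGD was studied by Wang, Lei, Ying and Zhou [17]. They observed that on-average stability bounds do not depend on the chain. For non-smooth convex losses and a symmetric transition matrix $P$, they deduced the excess risk bound
$$O\Big(\frac1{\sqrt n\,\log(1/\lambda(P))}\Big)\quad\text{after } T\asymp n^2\text{ iterations},\tag{1}$$
where $1-\lambda(P)$ is half the absolute spectral gap [17, Theorem 4]. They concluded that Markov sampling generalizes as well as i.i.d. sampling.

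For i.i.d. sampling, however, the count $n^2$ is an artifact of the stability method. Koren, Livni, Mansour and Sherman [7] obtained the rate $1/\sqrt n$ by stopping after $n$ iterations. One would therefore expect about $n\tau$ iterations to suffice for a Markov chain. We show that this is false, and we determine what is true instead.

**Main contribution:**

- We construct a chain with mixing time $\tau$ on which every constant stepsize and every averaging rule has worst-case risk $\Omega(\min\{\sqrt{\tau/(n\log(e\tau))},T^{-1/4}\})$. One chain serves for all $T$, so early stopping does not help.
- We give a similar example with a symmetric chain, under all the assumptions of [17]. If $\tau\to\infty$, then risk $O(1/\sqrt n)$ requires $\Omega(n^2)$ iterations.
- We prove upper bounds that match the first example up to universal constants, including its logarithm. This gives the whole trade-off between iterations and risk for $\tau\le n^{1/3}$.

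**Organization of the paper:** Subsection 1.1 reviews earlier work and Section 2 fixes the setting. Section 3 states the lower bounds. Section 4 states the upper bounds and the trade-off, and Section 5 lists what remains open. All proofs are in the appendix.

### 1.1 Related Work

**Stability and Generalization of SGD.** Stability bounds were obtained in [5] for smooth losses and in [2, 8] for non-smooth ones, where an extra term $\eta\sqrt T$ leads to $T\asymp n^2$. They were extended to Markov sampling in [17] and to its decentralized version in [16], again with quadratically many iterations. The analysis of [7] avoids stability by exploiting examples that have not yet been drawn, and our upper bound builds on this idea.

**Lower Bounds.** Full-batch gradient descent has worst-case risk $\Omega(T^{-1/4})$ [1, 9]. The closest result to ours is due to Vansover-Hager, Koren and Livni [15]. They prove the same bound for SGD from the end of the second pass, or after order $n\log n$ i.i.d. draws. Their bound applies once the whole sample has been seen, and the schemes they study are optimal if stopped earlier. We must exclude every stopping time, including those at which unseen examples still arrive at a constant rate.

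We use three known devices:

- coordinates that only unseen examples penalize [13];
- the instability of a maximum of coordinates [1, 2];
- storing the history in the iterate [7, 9, 15].

We combine them with a sequence of reflections that raises the population risk and then lowers it again without losing norm. Turning a vector by means of many nearby subspaces is familiar from products of projections, as in [6].

**Convergence of MC-SGD.** Optimization bounds appear in [3, 4, 14], and the term $\sqrt{\tau/T}$ is known to be necessary [3]. Discarding dependent samples is analyzed in [10, 11]. There the target is the stationary objective of the chain, so overfitting to a finite training set does not arise.

## 2 Problem Setting and Target of Analysis

**MC-SGD.** Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and let $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ for $w\in\mathbb R^d$. As in [17, Section 3], we consider
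$$w_0=0,\qquad w_t=w_{t-1}-\eta\,\partial f(w_{t-1};z_{i_t}),$$
where $\partial f$ is a measurable choice of subgradient. The output is $\bar w=\sum_{t=1}^T\alpha_tw_t$ for a deterministic probability vector $\alpha$. This covers the uniform average used in [17], the last iterate and early stopping.

**Assumption 1.** Each $f(\cdot;z)$ is non-negative, convex and $1$-Lipschitz, with $f(0;z)\le1$. The risk $F$ has a minimizer $w^*$ with $\|w^*\|\le1$.

**Assumption 2.** The indices $(i_t)$ form a Markov chain on $[n]$ that is independent of $S$ and starts from the uniform distribution. Its transition matrix $P$ is doubly stochastic, and $[P^\tau]_{ij}\ge1/(2n)$ for all $i,j$.

**Properties of the Chain.** Write $\mathcal P_{n,\tau}$ for the set of these matrices. Thus the integer $\tau$ bounds the mixing time in separation distance, and $\mathcal P_{n,\tau}$ increases with $\tau$. A symmetric $P$ belongs to it once $\tau\ge\log(2n)/\log(1/\lambda(P))$.

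Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. Then $P^\tau=\frac12(\Pi+R)$ with $R$ doubly stochastic, so
$$P^{m\tau+k}=(1-2^{-m})\Pi+2^{-m}R^mP^k\qquad(m,k\ge0).\tag{2}$$

**Definition 1 (Worst-case risk).** Let $\mathcal E(P,\eta,\alpha)$ be the supremum of $\mathbb E F(\bar w)-F(w^*)$ over all problems satisfying Assumption 1, in any dimension. Put
$$\mathcal E^*(P,T)=\inf_{\eta,\alpha}\mathcal E(P,\eta,\alpha),\qquad \mathcal R(n,\tau,T)=\sup_{P\in\mathcal P_{n,\tau}}\mathcal E^*(P,T).$$

The tuning may depend on the chain, and both quantities are non-increasing in $T$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. We abbreviate $\Lambda=\log(e\tau)$.

## 3 Lower Bounds for Markov Chain SGD

Our main result is the following. The proofs for this section are in Appendix B.

**Theorem 1 (General chains).** Let $1\le\tau\le n^{1/3}$. There is $P\in\mathcal P_{n,\tau}$ such that, for all $T\ge1$,
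$$\mathcal E^*(P,T)\gtrsim\min\Big\{\sqrt{\frac\tau{n\Lambda}},\ T^{-1/4}\Big\}.$$

**Remark 1.** The chain spends a constant fraction of its time reading random shards, which are fixed lists of $b\asymp\tau$ examples. A subgradient step across a kink can act as a reflection. When a shard is read again, its examples rotate a harmless component of the iterate, of norm about $\eta b$, toward a direction that only unseen examples penalize. They rotate it back before the shard ends. Unseen examples therefore never get to correct it, and the same component is used over and over.

As in [1, 9, 15], the loss may depend on the tuning. The bound holds for every choice of subgradients.

The chain of Theorem 1 is not reversible. The next theorem shows that a plateau also occurs for the chains of [17].

**Theorem 2 (Symmetric chains).** Let $2\le\tau\le n^{1/3}$. There is a symmetric $P\in\mathcal P_{n,\tau}$ with $\lambda(P)=1-1/(2\tau)$ such that, for all $T\ge1$,
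$$\mathcal E^*(P,T)\gtrsim\min\Big\{\frac{\tau^{1/4}}{\Lambda\sqrt n},\ T^{-1/4}\Big\}.$$

**Remark 2.** Fix $C\ge1$ and take $\tau$ to be a sufficiently large constant depending on $C$. The spectral gap is then independent of $n$, yet risk at most $C/\sqrt n$ forces $T\gtrsim n^2/C^4$. Hence one cannot both remove the chain-dependent factor from (1) and reduce the number of iterations to $o(n^2)$.

## 4 Optimal Excess Population Risk of Markov Chain SGD

The proofs for this section are in Appendix C.

**Theorem 3 (Upper bounds).** Let $P\in\mathcal P_{n,\tau}$ and $\eta>0$, and let $\alpha$ be uniform on $[T]$.

(a) (Any horizon) We have $\mathcal E(P,\eta,\alpha)\lesssim\frac1{\eta T}+\eta\big(\tau+\sqrt T+\frac Tn\big)$.

(b) (Short horizon) If $\tau\le n^{1/3}$ and $T\le\max\{1,n\Lambda/48\}$, then $\mathcal E(P,\eta,\alpha)\lesssim\frac1{\eta T}+\eta\tau$.

**Remark 3.** Up to logarithms, part (a) is implicit in [17]. Part (b) holds for order $\log\tau$ epochs, by which time the fraction of unseen examples can be polynomially small in $\tau$. The argument of [7] would divide the whole bound by this fraction. We avoid that loss by treating the mean and the fluctuation of the iterate separately.

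**Theorem 4 (Exact trade-off).** Let $1\le\tau\le n^{1/3}$. Then
$$\mathcal R(n,\tau,T)\asymp\begin{cases}\sqrt{\tau/T},&\tau\le T\le n\Lambda,\\ \sqrt{\tau/(n\Lambda)},&n\Lambda\le T\le(n\Lambda/\tau)^2,\\ T^{-1/4},&(n\Lambda/\tau)^2\le T\le n^2,\\ n^{-1/2},&T\ge n^2.\end{cases}$$

**Remark 4.** For large $\tau$, the number of iterations needed for accuracy $\varepsilon$ jumps from order $\tau/\varepsilon^2$ to order $\varepsilon^{-4}$ as $\varepsilon$ crosses the level $\sqrt{\tau/(n\Lambda)}$. For $\tau\asymp n^{1/3}$, ignoring logarithms, the risk stays at $n^{-1/3}$ from $T=n$ to $T=n^{4/3}$.

The plateau is caused by non-smoothness. For $1$-smooth losses and $\eta\le2$, the proof of Theorem 3(a) works without the term $\sqrt T$ and gives the rate $\sqrt{\tau/T}+n^{-1/2}$.

**Corollary 5 (Thinning).** Let $\tau\le n^{1/3}$ and $P\in\mathcal P_{n,\tau}$, and consider $n\tau$ steps of the chain. Updating only at every $\tau$-th step attains risk $O(1/\sqrt n)$. On the chain of Theorem 1, updating at every step has worst-case risk $\Omega(\sqrt{\tau/(n\Lambda)})$ for all $\eta$ and $\alpha$.

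## 5 Conclusion

For non-smooth losses, Markov and i.i.d. sampling share their stability bounds and their final rate, but not the cost of reaching that rate. We determined this cost for constant stepsizes and $\tau\le n^{1/3}$. Some restriction on the stepsizes is necessary, since thinning amounts to setting most of them to zero.

Three questions remain open. For symmetric chains we only place the height of the plateau between $\tau^{1/4}/\sqrt n$ and $\tau^{1/2}/\sqrt n$, up to powers of $\Lambda$. We do not determine the trade-off for $\tau>n^{1/3}$. Finally, our examples have at least exponential dimension. This suffices to limit dimension-free bounds such as (1), but we do not know how small the dimension can be.

# Appendix

## A Technical Lemmas

In Appendices A and B we write $\mathcal E=\mathcal E(P,\eta,\alpha)$. We fix a median $M\in[T]$ of $\alpha$, so that both $\sum_{t\le M}\alpha_t$ and $\sum_{t\ge M}\alpha_t$ are at least $1/2$. The first lemma collects standard one-dimensional examples.

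**Lemma A.1.**

(a) $\mathcal E\ge\frac14\min\{\eta,1\}$.

(b) $\mathcal E\ge\frac14\min\{1,1/(4\eta M)\}$.

(c) If $|\{i_1,\dots,i_T\}|\le r$ with probability at least $1/2$, then $\mathcal E\ge1/(32\sqrt r)$. In particular, $\mathcal E\gtrsim n^{-1/2}$ always.

*Proof.* (a) Take $f(w)=|w-c|$ with $c$ equal to $\frac14\min\{\eta,1\}$ or $\frac34\min\{\eta,1\}$. In both cases the iterates are $\eta,0,\eta,0,\dots$, so one of the two choices gives the bound.

(b) Take $f(w)=\gamma(1-w)_+$ with $\gamma=\min\{1,1/(4\eta M)\}$. Then $w_t\le1/4$ for $t\le M$, and $w_t\le5/4$ for all $t$. Hence $\bar w\le3/4$.

(c) Take $f(w;z)=|w-z|$, where $z\in\{-1,1\}$ has mean $\pm\beta$ and $\beta=1/(4\sqrt r)$. An output that does not have the sign of the mean has excess risk at least $\beta$. Given a path with at most $r$ distinct indices, the two laws of the observed data have Kullback–Leibler divergence at most $3r\beta^2$. By Pinsker's inequality their total variation distance is at most $1/2$, so the two error probabilities average at least $1/4$. Hence $\mathcal E\ge\beta/8$. ∎

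The next lemma turns a history-dependent update rule into SGD on a fixed loss. It is a variant of the reductions in [9, 15] that also allows approximate subgradients.

**Lemma A.2.** Let $Z$ be finite. Let each $\phi(\cdot;z):\mathbb R^d\to[0,\infty)$ be convex and $1$-Lipschitz, with $\phi(0;z)=0$. Let $\mathcal H$ be a finite prefix-closed set of strings over $Z$, and let $\xi_h\in\mathbb R^d$ for $h\in\mathcal H$, with $\xi_\emptyset=0$. Suppose that whenever $hz\in\mathcal H$, the vector $g_{hz}=\xi_h-\xi_{hz}$ satisfies
$$\langle g_{hz},\cdot\rangle\le\phi(\cdot;z)\qquad\text{and}\qquad\phi(\xi_h;z)\le\langle g_{hz},\xi_h\rangle+2.\tag{A.1}$$
Let $z,z_1,\dots,z_n$ be independent and uniform on $Z$, and put $h_t=z_{i_1}\cdots z_{i_t}$. Then for $\eta\le1$,
$$\mathcal E\ge\frac\eta9\,\mathbb E\Big[\mathbb I_{[h_T\in\mathcal H]}\ \phi\Big(\sum_t\alpha_t\xi_{h_t};z\Big)\Big].$$

*Proof.* Introduce extra coordinates $\zeta\in\mathbb R^{\mathcal H}$ with standard basis $(e_h)$, and set
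$$\psi(\xi,\zeta;z)=\max\Big\{\phi(\xi;z),\ \max_{h:\,hz\in\mathcal H}\big[\langle g_{hz},\xi\rangle+2(\zeta_h-\zeta_{hz})\big]\Big\}.$$
By (A.1), $\|g_{hz}\|\le1$. So $\psi$ is convex, non-negative and $3$-Lipschitz, and it vanishes at the origin.

Let $hz\in\mathcal H$ and consider the point $(\xi_h,2e_h)$. There the term indexed by $h$ is at least $\phi(\xi_h;z)+2$, while every other term is at most $\phi(\xi_h;z)$. Hence $\psi(\cdot;z)$ is differentiable at this point, and a gradient step of size one leads to $(\xi_{hz},2e_{hz})$.

Define $f(w;z)=\frac\eta9\psi\big(3w/\eta+(0,2e_\emptyset);z\big)$. This loss is $1$-Lipschitz and vanishes at $w^*=-(0,\frac{2\eta}3e_\emptyset)$, so Assumption 1 holds. By induction, $3w_t/\eta+(0,2e_\emptyset)=(\xi_{h_t},2e_{h_t})$ whenever $h_t\in\mathcal H$. The claim follows from $\psi\ge\phi\ge0$. ∎

We next apply the mechanism of [1, 15] to short runs of previously seen examples.

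**Lemma A.3.** Let $t_0=\lfloor M/4\rfloor$ and $I=\{i_1,\dots,i_{t_0}\}$. For $\eta\le1$ and any integer $1\le m\le M/4$,
$$\mathcal E\ge\frac{\eta\sqrt m}{36}\min_{M\le t\le T}\Pr(i_{t-2m+1},\dots,i_t\in I).$$

*Proof.* Let $Z=[2n]$. For each $A\subseteq Z$, let $\xi$ contain a block $x^A\in\mathbb R^m$, and put $X^A=m^{-1/2}\sum_lx^A_l$. Define
$$\phi(\xi;z)=\max\Big\{0,\ \max_{A,l}(-x^A_l),\ \max_{A\not\ni z}X^A\Big\}.$$
Let $\mathcal H$ consist of all strings of length at most $T$. The rule stays at $0$ for $t_0$ steps. Let $A$ be the set of values seen during them. From then on only the block $x=x^A$ changes, and we write $X=X^A$. On receiving $z$:

- if $z\in A$ and $\min_lx_l<1$, add $1$ to a smallest coordinate;
- if $z\notin A$ and $X\ge1$, subtract $m^{-1/2}$ from every coordinate;
- otherwise do nothing.

These moves preserve $X\ge0$ and $\max_lx_l-\min_lx_l\le1$, and hence $\min_lx_l\ge-1$. In each case $\langle g,\cdot\rangle$ is one of the terms of $\phi(\cdot;z)$. In the second case $\phi=X=\langle g,\xi\rangle$. In the other two, $\phi\le1$ and $\langle g,\xi\rangle\ge-1$. So (A.1) holds.

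After $2m$ consecutive values in $A$, all coordinates are at least $1$, and so $X\ge\sqrt m$. A test point lies outside $A$ with probability at least $1/2$, and the times $t\ge M$ carry weight at least $1/2$. Lemma A.2 gives the claim. ∎

The last lemma reduces each of our lower bounds to a single estimate.

**Lemma A.4.** Let $H$ be a positive integer and $a\ge2$. Suppose that $P\in\mathcal P_{n,H}$, that all expected hitting times are at most $H$, and that
$$\mathcal E\gtrsim\eta a\min\{1,M/H\}\qquad\text{whenever }\eta\le1\text{ and }M\ge H/a.\tag{A.2}$$
Then $\mathcal E^*(P,T)\gtrsim\min\{\sqrt{a/(H\log a)},\,T^{-1/4}\}$ for all $T$.

*Proof.* By Lemma A.1(a,b) we may assume $1/M\le\eta\le1$. Put $s=M/H$. We first show that
$$\mathcal E\gtrsim\eta\min\{\sqrt M,2^{s/20}\}.\tag{A.3}$$
By Lemma A.1(a) we may assume that $s$ exceeds a large constant. From any state, a given state is hit within $2H$ steps with probability at least $1/2$. Hence $\Pr(j\notin I)\le2^{2-s/8}$ for every $j$. For $t>M/2$, conditioning on the path up to $t_0$ and using (2) gives
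$$\Pr(i_t\notin I)\le2^{2-s/8}+2^{1-s/4}\le2^{-s/10}.$$
Lemma A.3 with $m=\lfloor\frac14\min\{M,2^{s/10}\}\rfloor$ and a union bound now prove (A.3).

Next we claim that $\mathcal E\gtrsim\eta\min\{\sqrt M,as/\log a\}$ for every $s$. For $s<1/a$ this follows from Lemma A.1(a). For $1/a\le s\le40\log_2a$ it follows from (A.2). For larger $s$ it follows from (A.3), because $2^{s/20}\ge a2^{s/40}\gtrsim as$.

Multiply this bound by $\mathcal E\gtrsim1/(\eta M)$, take square roots, and use $M\le T$. ∎

## B Proofs of the Lower Bounds

Let $P_{\rm lazy}=(1-1/\tau)\,\mathrm{Id}+\Pi/\tau$. This matrix is symmetric, lies in $\mathcal P_{n,\tau}$, and has $\lambda(P_{\rm lazy})=1-1/(2\tau)$ for $n\ge2$. By Lemma A.1(c), it proves both theorems when $\tau$ is bounded by a constant. We therefore assume that $\tau$ is large.

### B.1 Proof of Theorem 1

**The chain.** Let $b=\lfloor\tau/C_0\rfloor\ge2$, where $C_0\ge3$ is a universal constant fixed below. Put $K=\lfloor n/(2b+2)\rfloor\ge3$. Divide $[n]$ into $K$ *shards* of $b$ ordered states each, $2K$ *gates*, and a directed *ring* of $p=n-K(b+2)$ states. Then $Kb\le p\le2Kb$, so $q=K/p$ lies in $[1/(2b),1/b]$. The transitions are as follows.

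- From a ring state, move to its successor with probability $1-q$, and to a uniform gate with probability $q$.
- From a gate, stay with probability $1/2$, and otherwise move to the first state of a uniform shard.
- From a shard state, move to the next one. From the last one, move to a uniform ring state.

The column sums are $1-q+K/p$ for a ring state, $\frac12+\frac{pq}{2K}$ for a gate, and $1$ for a shard state. All equal $1$, so $P$ is doubly stochastic.

**Mixing time.** From any state, with probability at least $1/6$, the chain passes from a shard to the ring within $2b+1$ steps. Indeed, it leaves the ring within $b$ steps with probability at least $1/3$, and leaves a gate at once with probability $1/2$. The entry point on the ring is uniform, and moving along the ring preserves uniformity. The chain stays on the ring for $4b$ further steps with probability at least $(1-1/b)^{4b}\ge4^{-4}$.

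Hence, with $c=1/1536$, we have $[P^k]_{ij}\ge c/p$ for every $i$, every ring state $j$ and $2b+1\le k\le4b$. One step later each gate has probability at least $c/(2p)$. The same holds for the $l$-th state of each shard $l+1$ steps later. Since $4b-l-1\ge2b+1$ for $l\le b$, we get $P^{4b}\ge\frac c2\Pi$ entrywise. Thus $P^{4bm}\ge(1-(1-c/2)^m)\Pi$, and $P\in\mathcal P_{n,\tau}$ if $C_0$ is large enough.

**Hitting times.** The entries into the ring cut the path into an initial piece followed by i.i.d. *tours*. A tour has mean length $1/q+2+b=n/K\le4b$, and the initial piece is no longer in mean. A tour visits a given shard state with probability $1/K$ and a given gate with probability $1/(2K)$. It visits a given ring state with probability at least
$$\frac1p\sum_{k=0}^{b-1}(1-q)^k\ge\frac b{2p}\ge\frac1{4K}.$$
By Wald's identity, all expected hitting times are at most $(4K+1)n/K\le5n$.

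By Lemma A.4, it remains to prove (A.2) with $H=5n$ and $a=b$. So let $\eta\le1$ and $M\ge5n/b$. Since $n\ge\tau^3\ge27b^3$, we have $M\ge60b^2$ and $M\ge2\tau$. Put $r=\lfloor M/(60b)\rfloor\ge b$.

**The loss.** Let $Z=[2n^2]$, so that the entries of $S$ are distinct with probability at least $3/4$. Define the angles
$$\omega_k=\frac{\min\{k,b-k\}}b\quad(0\le k\le b),\qquad\theta_k=\frac{\omega_{k-1}+\omega_k}2>0\quad(1\le k\le b).$$
For each map $\theta:Z\to\{0,\theta_1,\dots,\theta_b\}$, let $\xi$ contain a block $(x^\theta,y^\theta)\in\mathbb R^{b^2}\times\mathbb R$. Put $X^\theta=b^{-1}\sum_lx_l^\theta$. Define unit vectors $v_{\theta,z}$ and the function $\phi$ by
$$\langle v_{\theta,z},\xi\rangle=y^\theta\cos\theta(z)-X^\theta\sin\theta(z),\qquad\phi(\xi;z)=\max_\theta\max\Big\{|\langle v_{\theta,z},\xi\rangle|,\ \max_l(-x^\theta_l)\Big\}.$$
Let $\mathcal H$ consist of the strings of length at most $T$ that arise from a sample with distinct entries and a path of positive probability.

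**The rule.** Call a traversal of a shard *announced* if it directly follows at least two consecutive steps at a gate. For strings in $\mathcal H$, a value repeats immediately only at a gate. So the announced traversals can be read from the string: they are the $b$ values that follow a maximal constant run of length at least two.

Stay at $0$ up to and including the time $\sigma_1$ at which the $r$-th announced traversal ends. Call the shards of these $r$ traversals *recorded*. Set $\theta(z)=\theta_k$ if $z$ is the $k$-th value of a recorded shard, and $\theta(z)=0$ otherwise. From now on only the block $\theta$ changes, and we drop its superscript. On receiving $z$:

- if $\theta(z)=0$, change the first zero coordinate of $x$ to $1$, if there is one;
- if $\theta(z)\ne0$, reflect, that is, replace $\xi$ by $\xi-2\langle v_{\theta,z},\xi\rangle v_{\theta,z}$.

**Verification of (A.1).** We claim that $y=0$ and $x\in\{0,1\}^{b^2}$ between traversals of recorded shards. Suppose that this holds when such a traversal starts, and let $\rho\in[0,b]$ be the value of $X$ then.

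Each reflection fixes the part of $x$ orthogonal to $\mathbf 1$. In the $(X,y)$ plane, the $k$-th reflection sends the polar angle $\omega_{k-1}$ to $2\theta_k-\omega_{k-1}=\omega_k$. So after $k$ steps,
$$(X,y)=\rho(\cos\omega_k,\sin\omega_k).\tag{B.1}$$
The chain always completes a traversal, and $\omega_b=0$. The block therefore returns exactly to its previous value, which proves the claim. In particular, $y\ge0$ at all times.

At steps up to $\sigma_1$, and at later steps with $\theta(z)=0$, we have $\phi(\xi;z)=0=\langle g,\xi\rangle$. Here $\langle g,\cdot\rangle$ is either $0$ or $-x_l$, so (A.1) holds.

At a reflection, $|\langle v_{\theta,z},\xi\rangle|\le\rho/(2b)\le1/2$. Thus $g$ is a multiple of $v_{\theta,z}$ with coefficient in $[-1,1]$, and $\langle g,\xi\rangle\ge0$. Moreover $x_l\ge-(\rho-X)/b\ge-1$ for all $l$, so $\phi(\xi;z)\le1$. Again (A.1) holds.

**The risk.** Let $\sigma_2$ be the time of the $b^2$-th step on the ring after $\sigma_1$. Every later traversal of a recorded shard has $\rho=b$.

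Each tour contains an announced traversal with probability $1/2$. Consecutive ring steps are $1+q(b+2)\le3$ apart in mean. Therefore
$$\mathbb E\sigma_2\le4b(2r+1)+3b^2\le15br\le M/4,$$
and so $\Pr(\sigma_2\le M/2)\ge1/2$.

Fix $t\in[M,T]$. Let $B_k$ be the event that $\sigma_2\le M/2$ and $i_t$ is the $k$-th state of some shard. Since $t-M/2\ge\tau$, Assumption 2 gives
$$\Pr(B_k)\ge\frac12\cdot\frac K{2n}\ge\frac1{16b}.$$
On $B_k$ the current traversal began after $\sigma_2$, because $t-b\ge M/2$.

The times $\sigma_1,\sigma_2$ and the events $B_k$ depend only on the sequence of types of the states (ring, gate, or position within a shard). Given this sequence, the shards entered from gates are independent and uniform. So, given $B_k$, the current shard is recorded with probability
$$1-(1-1/K)^r\gtrsim\min\{1,r/K\}\gtrsim\min\{1,M/n\}.$$
Let $y_t$ be the value of $y$ after step $t$. By (B.1), conditionally on any $S$ with distinct entries,
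$$\mathbb Ey_t\gtrsim\min\{1,M/n\}\sum_{k=1}^b\frac1{16b}\,b\sin\omega_k\gtrsim b\min\{1,M/n\}.$$

A test point has $\theta(z)=0$ with probability at least $1/2$, and then $\phi(\sum_t\alpha_t\xi_{h_t};z)\ge\sum_t\alpha_ty_t$. All $y_t$ are non-negative and $\sum_{t\ge M}\alpha_t\ge1/2$, so Lemma A.2 yields (A.2). ∎

### B.2 Proof of Theorem 2

Let $b=\lfloor\tau/(4\log\tau)\rfloor$, and partition $[n]$ into cells with sizes in $[b,2b]$. At each step, with probability $1/\tau$, the chain *restarts* at a uniform state. Otherwise it moves to a uniform state of its current cell. This matrix is symmetric with eigenvalues $1$, $1-1/\tau$ and $0$. Moreover $P^\tau\ge(1-e^{-1})\Pi$, so $P\in\mathcal P_{n,\tau}$.

From any state, a given cell is visited in full within the next $2\tau$ steps with probability at least $b/(16n)$. Indeed, it suffices that the following events occur, listed with their successive conditional probabilities.

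- There is a restart in the first $\tau$ steps (at least $1/2$).
- The last such restart lands in the cell (at least $b/n$).
- There is no restart in the next $\tau$ steps (at least $1/4$).
- These $\tau$ uniform draws cover the cell (at least $1-2be^{-\tau/(2b)}\ge1/2$).

Hence all expected hitting times are at most $H=\lceil32\tau n/b\rceil\asymp n\log\tau$.

We verify (A.2) with $a=\sqrt\tau$. Let $M\ge H/a$, which implies $M\ge16\tau$. Splitting the first $t_0$ steps into intervals of length $2\tau$ shows that each cell is contained in the set $I$ of Lemma A.3 with probability $\gtrsim\min\{1,M/H\}$.

Let $t\ge M$. With probability at least $1/8$, independently of $I$, there is a restart in $(t-2\tau,t-\tau]$ and none in $(t-\tau,t]$. In that case $i_{t-\tau+1},\dots,i_t$ lie in one cell, and this cell is independent of $I$. Lemma A.3 with $m=\lfloor\tau/2\rfloor$ gives (A.2), and Lemma A.4 completes the proof. ∎

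## C Proofs of the Upper Bounds

We write $\mathbb E_S$ for expectation over the data with the index path fixed. For a run of $T'$ steps, let $N_j$ be the number of visits to $j$, and put
$$Q=\sum_jN_j^2\ge T',\qquad\hat f_t=\mathbb E_Sf(w_{t-1};z_{i_t}).$$
Expanding $\|w_t-w^*\|^2$ and using convexity gives the usual inequality
$$\sum_{t=1}^{T'}\big(\hat f_t-F(w^*)\big)\le\frac1{2\eta}+\frac{\eta T'}2.\tag{C.1}$$

### C.1 Visit Counts

Let $\kappa_j=\sum_{k=0}^{\tau-1}[P^k]_{jj}\in[1,\tau]$ and $\kappa=\frac1n\sum_j\kappa_j$. A chain with large $\kappa$ repeats examples often, but it also leaves many of them unseen.

**Lemma C.1.** Let $P\in\mathcal P_{n,\tau}$ and $U_t=[n]\setminus\{i_1,\dots,i_t\}$.

(a) $\mathbb EQ\le2T'(2\kappa+T'/n)$.

(b) There are universal constants $c,n_0>0$ such that, if $n\ge\max\{n_0,\tau^3\}$ and $T\le n\Lambda/48$, then
$$\Pr(|U_T|<\delta n)\le1/T\qquad\text{for }\delta=c(\kappa+\tau^{3/4})/\tau.$$

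*Proof.* (a) By stationarity, $\mathbb EQ\le\frac{2T'}n\sum_j\sum_{k=0}^{T'-1}[P^k]_{jj}$. By the strong Markov property, the expected number of visits to $j$ in $\tau$ consecutive steps is at most $\kappa_j$, from any initial law. So (2) bounds the inner sum by $T'/n+\sum_{m\ge0}2^{-m}\kappa_j$.

(b) Fix $j$, and split time into windows of length $L=\tau\lceil\log_2n\rceil$. In stationarity, the expected number of visits to $j$ in a window and the $\tau$ steps after it is at most $2L/n$. Given a visit in the window, this expectation is at least $\kappa_j$. So a window contains a visit with probability at most $2L/(n\kappa_j)$.

By (2), conditioning on the first $m-2$ windows increases this bound for the $m$-th window by at most $1/n$. The conditional probability is thus at most $\beta=3L/(n\kappa_j)$, and $\beta\le1/4$ for $n\ge n_0$.

Let $q_m$ be the probability that the first $m$ windows avoid $j$, with $q_0=q_{-1}=1$. Then $q_m\ge q_{m-1}-\beta q_{m-2}$. Induction, as in the Lovász local lemma, gives $q_m\ge(1-2\beta)q_{m-1}$. Therefore
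$$\Pr(j\in U_T)\ge e^{-4\beta(T/L+1)}\ge e^{-1}(e\tau)^{-1/(4\kappa_j)}.$$
The right side is $\gtrsim\tau^{-1/4}$ always, and $\gtrsim1$ when $\kappa_j\ge\tau^{3/4}$. It is thus $\gtrsim(\kappa_j+\tau^{3/4})/\tau$. Hence $\mathbb E|U_T|\ge2\delta n$ for a suitable $c$.

For concentration we use the standard coupling argument (see [12]). By (2), chains started from two different states can be coupled to disagree at no more than $2\tau$ times in expectation. Changing one index changes $|U_T|$ by at most one. The Doob martingale of $|U_T|$ therefore has increments bounded by $2\tau$, and Azuma's inequality gives
$$\Pr(|U_T|<\delta n)\le\exp\Big(-\frac{\delta^2n^2}{8\tau^2T}\Big).$$
Finally, $\delta^2n^2/(\tau^2T)\gtrsim n/(\tau^{5/2}\Lambda)\gtrsim n^{1/6}/\log n$, which suffices for $n\ge n_0$. ∎

### C.2 Dependence of the Iterates on One Example

Replacing one example can move the iterate by order $\eta\sqrt T$. The next lemma shows that, after averaging over the other examples and summing over time, the dependence is as small as for smooth losses. Put
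$$u_t=\mathbb E_Sw_t,\qquad\ell_t=\big(\mathbb E_S\|\mathbb E_S[w_{t-1}\mid z_{i_t}]-u_{t-1}\|^2\big)^{1/2}.$$

**Lemma C.2.** For every index path, $\sum_{t=1}^{T'}\ell_t\le3\eta Q$.

*Proof.* For $A\subseteq[n]$ and $j\in A$, define
$$V_t(A)=\mathbb E_S\|w_t-\mathbb E_S[w_t\mid z_{A^c}]\|^2,\qquad\mu_t(A,j)=\big(V_t(A)-V_t(A\setminus\{j\})\big)^{1/2}.$$
By orthogonality, $\mu_t(A,j)$ is the $L^2$ norm of $\mathbb E_S[w_t\mid z_{A^c},z_j]-\mathbb E_S[w_t\mid z_{A^c}]$. Taking the conditional expectation of this vector given $z_j$ shows that $\mu_{t-1}(A,i_t)\ge\ell_t$ whenever $i_t\in A$.

Let $v=\mathbb E_S[w_{t-1}\mid z_{A^c}]$. Monotonicity of subgradients gives
$$V_t(A)\le\mathbb E_S\|w_t-v\|^2\le V_{t-1}(A)+\eta^2-2\eta\,\mathbb E_S\langle\partial f(v;z_{i_t}),w_{t-1}-v\rangle.$$
The vector $\partial f(v;z_{i_t})$ has norm at most one and depends only on $(z_{A^c},z_{i_t})$. Hence
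$$V_t(A)\le V_{t-1}(A)+\eta^2+\begin{cases}2\eta\,\mu_{t-1}(A,i_t),&i_t\in A,\\0,&i_t\notin A.\end{cases}\tag{C.2}$$

Let $c_j=\max\{\ell_t:i_t=j\}$, with $c_j=0$ for unvisited $j$. We apply (C.2) along a decreasing sequence of sets, starting from $A_0=[n]$.

**Case 1.** If $i_t\in A_{t-1}$ and $\mu_{t-1}(A_{t-1},i_t)\ge c_{i_t}$, put $A_t=A_{t-1}\setminus\{i_t\}$. Then
$$V_t(A_t)\le V_{t-1}(A_t)+\eta^2\le V_{t-1}(A_{t-1})-c_{i_t}^2+\eta^2.$$

**Case 2.** Otherwise put $A_t=A_{t-1}$. Then
$$V_t(A_t)\le V_{t-1}(A_{t-1})+\eta^2+2\eta c_{i_t}.$$

Every visited $j$ is removed, at the latest at a visit that attains $c_j$. Summing over $t$ and using $V_0=0\le V_{T'}$, we obtain
$$\|c\|^2\le\eta^2T'+2\eta\sum_jN_jc_j\le\eta^2Q+2\eta\sqrt Q\,\|c\|.$$
Thus $\|c\|\le3\eta\sqrt Q$, and $\sum_t\ell_t\le\sum_jN_jc_j\le3\eta Q$. ∎

### C.3 Proof of Theorem 3

**Part (a).** Take $T'=T$. Let $w_t^{(j)}$ be the iterates after $z_j$ is replaced by an independent copy, and let $\Delta_t=\|w_t-w_t^{(j)}\|$. As in [17], convexity and the Lipschitz bound give
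$$\Delta_t^2\le\Delta_{t-1}^2+4\eta^2+4\eta\Delta_{t-1}\mathbb I_{[i_t=j]}.$$
Hence $\max_t\Delta_t\le2\eta\sqrt T+4\eta N_j$. Since $w_{t-1}^{(i_t)}$ is independent of $z_{i_t}$ and has the law of $w_{t-1}$,
$$\mathbb E_SF(w_{t-1})-\hat f_t\le2\eta\sqrt T+4\eta N_{i_t}.$$
Sum over $t$, and apply (C.1) and Lemma C.1(a) with $\kappa\le\tau$. By convexity this bounds the excess risk of the average of $w_0,\dots,w_{T-1}$, which is within distance $\eta$ of $\bar w$.

For $1$-smooth losses and $\eta\le2$, the gradient step is non-expansive [5] and $\max_t\Delta_t\le2\eta N_j$. This gives the claim in Remark 4.

**Part (b).** If $T\le\tau$ or $n<n_0$, then $T\lesssim\tau$, and the trivial bound $1+\eta T\le\frac1{\eta T}+2\eta T$ suffices. Otherwise continue the run to $T'=T+\tau\le2T$ steps. Put $J_t=\mathbb E_SF(w_t)-F(u_t)$. By convexity,
$$\mathbb E_SF(\bar w)-F(w^*)\le\frac1T\sum_{t=1}^T\big(F(u_t)-F(w^*)\big)+\frac1T\sum_{t=1}^TJ_t.\tag{C.3}$$

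We begin with the first sum. The subgradient inequality at $u_{t-1}$ gives
$$\hat f_t\ge F(u_{t-1})+\mathbb E_S\langle\partial f(u_{t-1};z_{i_t}),w_{t-1}-u_{t-1}\rangle\ge F(u_{t-1})-\ell_t.$$
Thus $D_t:=\hat f_t-F(u_{t-1})+\ell_t\ge0$. By (C.1) and Lemma C.2,
$$\sum_{t=1}^T\big(F(u_t)-F(w^*)\big)\le\sum_{t=1}^{T'}\big(F(u_{t-1})-F(w^*)\big)\le\frac1{2\eta}+4\eta Q.\tag{C.4}$$

For the second sum, the subgradient inequality at $w_{t-1}$ gives
$$V_t([n])\le\mathbb E_S\|w_t-u_{t-1}\|^2\le V_{t-1}([n])-2\eta\big(\hat f_t-F(u_{t-1})\big)+\eta^2.$$
The initial variance is zero. Summing and using Lemma C.2 therefore gives a bound with no term $1/\eta$:
$$\sum_{t=1}^{T'}D_t\le4\eta Q.\tag{C.5}$$

Let $t\le T$, and suppose that $i_{t+\tau}\in U_t$. Given the path, $w_t$ is then independent of $z_{i_{t+\tau}}$. Both $w$ and $u$ move by at most $\eta$ per step, so
$$\hat f_{t+\tau}\ge\mathbb E_SF(w_t)-\eta\tau,\qquad F(u_{t+\tau-1})\le F(u_t)+\eta\tau.$$
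Since $D_{t+\tau}\ge0$ in any case, every path satisfies
$$D_{t+\tau}\ge(J_t-2\eta\tau)_+\,\mathbb I_{[i_{t+\tau}\in U_t]}.$$

Now $J_t$ and $U_t$ are functions of $i_1,\dots,i_t$. Given these indices, $i_{t+\tau}\in U_t$ has probability at least $|U_t|/(2n)$. Take $\delta\le1$ from Lemma C.1(b). Since $U_T\subseteq U_t$,
$$\mathbb ED_{t+\tau}\ge\frac\delta2\,\mathbb E\big[(J_t-2\eta\tau)_+\,\mathbb I_{[|U_T|\ge\delta n]}\big].$$
The event $|U_T|<\delta n$ has probability at most $1/T$, and on it we use $J_t\le2\eta T$. Combining this with (C.3)–(C.5) gives
$$\mathbb EF(\bar w)-F(w^*)\le\frac1{2\eta T}+2\eta\tau+2\eta+\frac{12\,\eta\,\mathbb EQ}{\delta T}.$$
By Lemma C.1,
$$\frac{\mathbb EQ}{\delta T}\lesssim\tau\,\frac{\kappa+\Lambda}{\kappa+\tau^{3/4}}\lesssim\tau,$$
which proves part (b). ∎

### C.4 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Since $\Lambda\le\tau$ and $\tau^2\le n$, the four cases are equivalent to
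$$\mathcal R(n,\tau,T)\asymp n^{-1/2}+\sqrt{\tau/T}+\min\big\{\sqrt{\tau/(n\Lambda)},\,T^{-1/4}\big\}\qquad(T\ge\tau).$$

For the lower bound, Lemma A.1(c) gives the first term. In $T$ steps, $P_{\rm lazy}$ visits at most $3T/\tau$ states with probability at least $1/2$, so the same lemma gives the second term. Theorem 1 gives the third.

For the upper bound, we average uniformly over an initial segment and take the better of two choices.

- With $T_1=\min\{T,\max\{1,\lfloor n\Lambda/48\rfloor\}\}$ steps and $\eta=(\tau T_1)^{-1/2}$, Theorem 3(b) gives risk $\lesssim\sqrt{\tau/T}+\sqrt{\tau/(n\Lambda)}$.
- With $T_2=\min\{T,n^2\}$ steps and $\eta=(T_2(\tau+\sqrt{T_2}))^{-1/2}$, Theorem 3(a) gives risk $\lesssim\sqrt{\tau/T}+T^{-1/4}+n^{-1/2}$. ∎

*Proof of Corollary 5.* The thinned indices form a chain with matrix $P^\tau\in\mathcal P_{n,1}$, and $\mathcal R(n,1,n)\lesssim n^{-1/2}$ by Theorem 4. The second claim follows from Theorem 1, because $n\tau\le(n\Lambda/\tau)^2$. ∎
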